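# On the order and accuracy of state-norm estimators under restricted switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurate a state-norm estimator can be when it does not measure the switching signal. The switched systems have stable and unstable subsystems, minimum and maximum dwell times, and no two consecutive unstable activations. Accuracy is the worst factor by which the estimate exceeds the tightest bound provided by the Lyapunov-like inequalities of the subsystems, and we assume that these inequalities guarantee exponential decay.

For a common Lyapunov-like function, we find the optimal factor among estimators of order one. It is exponential in the dwell times and is attained without switching. To reach the factor $1+\varepsilon$, order $\Theta(\varepsilon^{-2/3})$ is necessary and sufficient with linear dynamics, and order $\Theta(\varepsilon^{-1/2})$ with locally Lipschitz dynamics. These lower bounds hold for the true state norm of a scalar plant. For multiple Lyapunov-like functions with comparison constant $\mu>1$, and alternating stable and unstable subsystems, the infimum of the factor over Lipschitz estimators of all finite orders is exactly $\mu$.

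## 1. Introduction

Many output feedback designs need only an upper bound on the size of the state. A state-norm estimator computes such a bound from the inputs and outputs. For a non-switched system, one exists precisely when the system is input/output-to-state stable (IOSS) [1, 2]. For a switched system the estimator often cannot see the switching signal, so its bound must cover all admissible signals at once. This paper asks how many states it needs to do so accurately.

Estimators under arbitrary switching are obtained in [3], and under average dwell time switching in [4]. Kundu [5] treats prescribed restrictions on the switches and the dwell times. The switching-independent estimators of [4, 5] are scalar systems that alternate periodically between a stable and an unstable mode. Further IOSS conditions under restricted switching appear in [6, 7]. These works establish stability and existence, and do not relate the accuracy of an estimator to its order. The closest study of tightness that we know is by Bako and Andrieu [8]. They observe that the tightest interval estimator of a linear system is in general infinite-dimensional and has to be over-approximated.

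We work with the switching restrictions of [5], and call the worst overestimation factor of an estimator its *ratio*. When the subsystems share a Lyapunov-like function, the best ratio is as follows.

| Estimators | Best ratio |
|---|---|
| order one, nonlinear and time-varying dynamics allowed | an explicit constant $\kappa$, exponential in the dwell times |
| order $n$, linear dynamics, switching allowed | $1+\Theta(n^{-3/2})$ |
| order $n$, locally Lipschitz dynamics, switching allowed | $1+\Theta(n^{-2})$ |

Thus periodic switching and an unstable mode bring no benefit at order one, and switching does not improve the exponent for linear estimators. The last rate is attained by a periodically switched nonsmooth estimator. It cannot be attained by continuously differentiable dynamics with a Lipschitz read-out. For multiple Lyapunov-like functions and alternating signals, we find the exact barrier that no Lipschitz estimator of finite order can pass. We are not aware of earlier lower bounds on the order of state-norm estimators.

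Several of our tools come from other fields. The Borsuk–Ulam theorem is used as in the theory of nonlinear widths [9], and the trace argument in Theorem 2 is standard for linear widths. The exponent $3/2$ for sparse trigonometric approximation of a corner goes back to work of Ismagilov and Maiorov; we use an inequality from [10]. Our nonlinear estimator combines a multilevel expansion, the counters of Misra and Gries [11], and a two-register simulation of maps by differential equations in the style of [12]. The exponent $1/2$ also occurs in a discrete streaming problem for the hinge loss [13].

**Notation.** $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ have their usual meanings. The positive and negative parts of a vector are $\xi^+$ and $\xi^-$. A map $F$ is *homogeneous* if $F(r\xi)=rF(\xi)$ for all $r\ge0$. The symbol $*$ denotes convolution on $\mathbb R$. The value of a constant $C$ may change between occurrences.

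## 2. Problem statement

Consider the switched system
$$\dot x=f_{\sigma(t)}(x,v),\qquad y=h_{\sigma(t)}(x),\qquad x(0)=x_0, \tag{1}$$
with locally Lipschitz $f_p$ and continuous $h_p$. The finite index set $\mathcal P=\mathcal P_S\sqcup\mathcal P_U$ is divided into stable and unstable subsystems. A *dwell* is a maximal interval on which $\sigma$ is constant.

Fix $0<\delta\le\Delta$ and $\check\delta,\hat\Delta\in[\delta,\Delta]$. Let $\mathcal S$ be a set of right-continuous signals $\sigma:\mathbb R\to\mathcal P$ that obey the restrictions of [5]:

- **(C1)** every unstable dwell is followed by a stable one;
- **(C2)** stable dwells have length in $[\check\delta,\Delta]$;
- **(C3)** unstable dwells have length in $[\delta,\hat\Delta]$.

We assume that $\mathcal S$ contains all such signals that alternate between one fixed stable subsystem and one fixed unstable subsystem. Time $0$ need not be a switching instant; see Remark 2.

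**Definition 1** ([4, 5]). A system with state $z$, driven by $(v,y)$, is a *state-norm estimator* for (1) if it is input-to-state stable (ISS) and there are $\overline\beta\in\mathcal{KL}$, $\overline\chi\in\mathcal K_\infty$ such that
$$\|x(t)\|\le\overline\beta(\|x_0\|+\|z(0)\|,t)+\overline\chi(\|z(t)\|)$$
along all solutions with $\sigma\in\mathcal S$.

To measure accuracy we need a reference bound. Fix $\lambda_s,\lambda_u>0$ and $\mu\ge1$. Let $\mathrm T^S(s,t)$, $\mathrm T^U(s,t)$ and $\mathrm N(s,t)$ be the stable time, the unstable time and the number of switches of $\sigma$ on $]s,t]$. Put
$$\Xi_\sigma(s,t)=-\lambda_s\mathrm T^S(s,t)+\lambda_u\mathrm T^U(s,t)+\mathrm N(s,t)\ln\mu .$$
For a measurable, locally bounded input $u\ge0$, define
$$w_\sigma(t)=\int_0^te^{\Xi_\sigma(s,t)}u(s)\,ds,\qquad W(t)=\sup_{\sigma\in\mathcal S}w_\sigma(t). \tag{2}$$
Section 3 explains why $W$ is the appropriate reference.

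**Definition 2.** An *estimator of order $n$* is a system
$$\dot z=g(t,z,u),\qquad z(0)=0\in\mathbb R^n,\qquad B(t)=H(t,z(t)) \tag{3}$$
whose solutions exist for all $t\ge0$. Here $g$ is continuous apart from jumps at a discrete set of times, and is locally Lipschitz in $(z,u)$, uniformly on bounded time intervals. The *read-out* $H$ is arbitrary. The estimator *has ratio $Q$* if
$$W(t)\le B(t)\le Q\,W(t)\qquad\text{for all }u\text{ and all }t\ge0 .$$
It is called

- *linear* if $g=A(t)z+b(t)u$;
- *Lipschitz* if $H$ is locally Lipschitz in $z$, uniformly on bounded time intervals;
- *smooth* if it is Lipschitz and $g$ is continuously differentiable in $(z,u)$.

**Problem 1.** Determine the best ratio of an estimator of order $n$, and find estimators that achieve it.

## 3. Preliminaries

**Assumption 1.** There are locally Lipschitz functions $V_p$ and $\underline\alpha,\overline\alpha,\gamma_1,\gamma_2\in\mathcal K_\infty$ such that $\underline\alpha(\|x\|)\le V_p(x)\le\overline\alpha(\|x\|)$, and $V_q\le\mu V_p$ for every admissible switch from $p$ to $q$. With $u=\gamma_1(\|v\|)+\gamma_2(\|y\|)$, almost everywhere along solutions of subsystem $p$,
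$$\dot V_p\le-\lambda_sV_p+u\quad(p\in\mathcal P_S),\qquad \dot V_p\le\lambda_uV_p+u\quad(p\in\mathcal P_U).$$

**Assumption 2.** With $T=\check\delta+\hat\Delta$,
$$c:=\frac{\lambda_s\check\delta-\lambda_u\hat\Delta-2\ln\mu}{T}>0 .$$

Both follow from the hypotheses of [5]. Indeed, the dwell time condition there can be written as $\lambda_s\check\delta(2\delta/\Delta-1)>\lambda_u\hat\Delta+2\ln\mu$.

Assumption 1 gives
$$V_{\sigma(t)}(x(t))\le e^{\Xi_\sigma(0,t)}V_{\sigma(0)}(x_0)+w_\sigma(t). \tag{4}$$
Hence $W$ is the smallest bound on the forced term of (4) that does not depend on $\sigma$.

For $\mu=1$, it is also the exact worst-case state of the scalar plant
$$\dot x=-\lambda_sx+|v|\ \ \text{(stable)},\qquad \dot x=\lambda_ux+|v|\ \ \text{(unstable)},\qquad y=0, \tag{5}$$
because $x=w_\sigma$ when $x_0=0$ and $u=|v|$. This plant satisfies Assumption 1 with $V_p=|x|$. If differentiable functions are required, as in [5], then $V_p=x^2$ gives rates arbitrarily close to $2\lambda_s$ and $2\lambda_u$.

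A state-norm estimator for (5), started at $z(0)=0$, satisfies $W\le\overline\chi(\|z\|)$. Our lower bounds for $\mu=1$ therefore limit the estimation of the true state norm, whatever design method is used.

We use the constants
$$\Lambda=\lambda_s+\lambda_u,\qquad \kappa=e^{(\lambda_u+c)\hat\Delta},\qquad \rho=\min\{1,\Lambda\check\delta,\Lambda\hat\Delta\},$$
and the scalar filter
$$\dot m=-cm+u. \tag{6}$$

## 4. Main results

Assumption 2 is in force throughout. The proofs are in Section 7.

### 4.1. A common Lyapunov-like function

**Theorem 1.** *Let $\mu=1$.*

*(i) Every ratio $Q$ of an estimator of order one satisfies*
$$Q\ge\kappa=\exp\Big(\frac{(\lambda_s+\lambda_u)\,\check\delta\,\hat\Delta}{\check\delta+\hat\Delta}\Big).$$
*The filter (6) with $B=\kappa m$ has ratio $\kappa$.*

*(ii) Every ratio $Q$ of an estimator of order $n$ satisfies*
$$Q\ge\frac1n\exp\Big(\frac{\Lambda\min\{\check\delta,\hat\Delta\}}{n+1}\Big).$$
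*A periodically switched linear estimator of order $n$ has ratio $\exp(\Lambda\max\{\check\delta,\hat\Delta\}/n)$.*

For every fixed order, the loss is thus exponential in the dwell times. The next two theorems fix the dwell times and let the order grow. Their constants $C$ depend only on $\lambda_s,\lambda_u,\check\delta,\hat\Delta$.

**Theorem 2.** *Let $\mu=1$. Every ratio $Q$ of a linear or smooth estimator of order $n$ satisfies*
$$Q\ge1+\frac{\rho}{192\,n^{3/2}} .$$
*For every $n$, some linear time-invariant estimator of order at most $n$, with a linear read-out, has ratio $1+Cn^{-3/2}$.*

**Theorem 3.** *Let $\mu=1$. Every ratio $Q$ of an estimator of order $n$ satisfies*
$$Q\ge1+\frac{\rho}{48\,(n+1)^2}.$$
*For every $n$, some Lipschitz estimator of order at most $n$ has ratio $1+Cn^{-2}$. It switches periodically among finitely many globally Lipschitz subsystems, and its read-out is periodic in time.*

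**Remark 1.** If $\sigma$ were measured, one state would reproduce $w_\sigma$ exactly. The orders in Theorems 1–3 are therefore caused entirely by the unknown switching signal. The lower bounds are not an effect of long time horizons: they use inputs lasting about one period $T$, and test the estimate during one further period.

### 4.2. Multiple Lyapunov-like functions

For $\mu>1$, the bound $W$ cannot be approached by Lipschitz estimators.

**Theorem 4.** *Let $\mu>1$, and suppose that stable and unstable dwells alternate in every $\sigma\in\mathcal S$. Every ratio of a Lipschitz estimator, of any finite order, is at least $\mu$. For every $\varepsilon>0$, some periodically switched Lipschitz estimator of finite order has ratio $\mu+\varepsilon$.*

The constructions apply to every plant with the given Lyapunov data.

**Proposition 1.** *Suppose that Assumption 1 also holds. Under the hypotheses of the respective theorem, each estimator constructed in Theorems 1–4 is a state-norm estimator for (1). When started at $z(0)=0$, it gives*
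$$\underline\alpha(\|x(t)\|)\le\mu^2\kappa\,e^{-ct}\,\overline\alpha(\|x_0\|)+B(t).$$

**Remark 2.** In [5], a dwell begins at time $0$. All our lower bounds remain true with that convention, provided $\check\delta<\Delta$ or $\delta<\hat\Delta$. In that case the possible durations of a stable dwell followed by an unstable one fill a nondegenerate interval, so their finite sums cover a half-line. Hence, after some fixed time $t_*$, every alternating signal agrees with one that begins a dwell at $0$. The test inputs in our proofs can all be translated to start after $t_*$.

## 5. A numerical example

Take the rates and dwell times from the example in [5]:
$$\lambda_s=3.5,\quad\lambda_u=0.73,\quad\delta=\check\delta=3.5,\quad\Delta=\hat\Delta=4 .$$
For the plant (5) we have $\mu=1$, $c=1.244$ and $\kappa=e^{7.896}$. Theorem 1 gives the following values, rounded down.

| Order | 1 | 2 | 3 | 4 | 5 |
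|---|---|---|---|---|---|
| Ratio is at least | 2686 | 69 | 13 | 4.8 | 2.3 |

To stay within a factor two of the largest possible state, an estimator needs at least six states. By Theorem 1(ii), 25 states suffice.

The example in [5] uses $\mu=2$ and alternating signals. Then $c\approx1.059$, and Theorem 4 shows that the infimum of the ratio over Lipschitz estimators is $2$. The scalar estimator proposed there has mean decay rate $0.8125<c$, so $z(t)/W(t)\to\infty$ after an input pulse. Scaling the pulse shows that any read-out $\overline\chi$ with $W\le\overline\chi(z)$ is bounded below by a positive linear function. That estimator therefore has no finite ratio.

## 6. Concluding remarks

For a common Lyapunov-like function we found the best estimator of order one, and the sharp exponents relating order and accuracy for linear and nonlinear estimators. For multiple functions and alternating signals we found the limiting accuracy of Lipschitz estimators.

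The upper bounds are relative to $W$, which may itself be conservative for a particular plant. We have not optimized the constants, and the estimator in Theorem 3 uses large gains. Two questions remain: how a bound on these gains changes the exponent, and how fast the ratio approaches $\mu$ in Theorem 4.

## 7. Proofs of our results

Put $\alpha=\lambda_u+c$ and $\beta=\lambda_s-c$. Then $\alpha+\beta=\Lambda$ and $\beta\check\delta=\alpha\hat\Delta+2\ln\mu$, so both are positive.

Let $\phi$ be the continuous $T$-periodic function with $\phi(0)=1$ and $\phi(\hat\Delta)=\kappa$ whose logarithm is affine on $[0,\hat\Delta]$ and on $[\hat\Delta,T]$. It is Lipschitz, and $\phi'$ has bounded variation over a period. Define
$$G_\sigma(s,t)=e^{\Xi_\sigma(s,t)+c(t-s)},\qquad \tilde u(t)=e^{ct}u(t),$$
$$M(t)=\int_0^t\tilde u(s)\,ds,\qquad P(t)=\int_0^t\phi(t-s)\tilde u(s)\,ds .$$
Inputs are zero at negative times. The solution of (6) with $m(0)=0$ is $m=e^{-ct}M$.

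**Lemma 1.** *For all $\sigma\in\mathcal S$ and $s\le t$ we have $G_\sigma(s,t)\le\mu^2\phi(t-s)$. Moreover,*
$$M\le P\le e^{ct}W\le\mu^2P\le\mu^2\kappa M .$$
*In particular, $e^{ct}W=P$ when $\mu=1$.*

*Proof.* Put $\lambda=\lambda_s-2\ln\mu/\check\delta>0$. For integers $j\ge0$ and $0\le r<T$, put $U(jT+r)=j\hat\Delta+\min\{r,\hat\Delta\}$. Then
$$\ln\phi(\tau)=(c-\lambda)\tau+(\lambda+\lambda_u)U(\tau),\qquad\tau\ge0 .$$

An interval of length at most $T$ either meets at most one unstable dwell, or contains a whole stable dwell. In both cases its unstable time is at most $\hat\Delta$. Subdividing $]s,t]$ gives $\mathrm T^U(s,t)\le U(t-s)$.

By (C1), at least $(\mathrm N-2)/2$ of the complete dwells between the $\mathrm N$ switches in $]s,t]$ are stable. Thus $\mathrm N\le2+2\mathrm T^S/\check\delta$, and
$$\Xi_\sigma\le2\ln\mu-\lambda\mathrm T^S+\lambda_u\mathrm T^U .$$
This proves the bound on $G_\sigma$.

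Given $t$, take the $T$-periodic signal that is unstable on $[t-\hat\Delta,t[$ and stable on $[t-T,t-\hat\Delta[$. For it, $\mathrm T^U(s,t)=U(t-s)$. Each stable dwell meeting $]s,t[$ contributes two switches in $]s,t]$, at its own end and at the end of the next dwell. Hence $\mathrm N\ge2\mathrm T^S/\check\delta$, and $G_\sigma(s,t)\ge\phi(t-s)$ for all $s\le t$ simultaneously. The remaining inequalities follow from $1\le\phi\le\kappa$. ∎

Since $m\le W$, we have the following way to pass from an additive error to a ratio:
$$|\hat B-W|\le\eta m\quad\Longrightarrow\quad W\le\hat B+\eta m\le(1+2\eta)W. \tag{7}$$

For the lower bounds we use the pulses $\chi_s=h^{-1}\mathbf 1_{[s,s+h[}$. Put $\phi_h=\phi*\chi_0$. Then $\phi*\chi_s=\phi_h(\cdot-s)$, and $\phi_h\to\phi$ uniformly as $h\to0$. Given pulse positions $s_1,\dots,s_N$, we identify a vector $\xi\ge0$ with the input $\tilde u=\sum_j\xi_j\chi_{s_j}$.

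Call two compactly supported inputs $\tilde u_1,\tilde u_2$ *$Q$-close* if
$$\phi*\tilde u_1\le Q\,\phi*\tilde u_2\quad\text{and}\quad\phi*\tilde u_2\le Q\,\phi*\tilde u_1\quad\text{on }\mathbb R .$$

**Lemma 2.** *Let $\mu=1$, and let an estimator of order $n$ have ratio $Q$.*

*(a) Two inputs that vanish after $t_1$ and produce the same state $z(t_1)$ are $Q$-close.*

*(b) For any $n+1$ pulses, there is $\xi\in\mathbb R^{n+1}\setminus\{0\}$ such that $\xi^+$ and $\xi^-$ are $Q$-close.*

*Proof.* (a) The two estimates coincide for $t\ge t_1$. Lemma 1 gives the required inequalities for these $t$, and periodicity extends them to $\mathbb R$.

(b) Let $Z(\xi)$ be the state at a fixed time after the last pulse. By Gronwall's inequality, $\xi\mapsto Z(\xi^+)$ is a continuous map from the unit sphere of $\mathbb R^{n+1}$ to $\mathbb R^n$. The Borsuk–Ulam theorem gives $\xi$ with $Z(\xi^+)=Z((-\xi)^+)=Z(\xi^-)$. Apply (a). ∎

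***Proof of Theorem 1.*** Since $\mu=1$, we have $\alpha=\Lambda\check\delta/T$ and $\beta=\Lambda\hat\Delta/T$. This gives the stated formula for $\kappa$.

(i) Lemma 1 shows that $B=\kappa m$ has ratio $\kappa$.

Conversely, let a scalar estimator have ratio $Q$. For $s\in[0,T]$ and $r\ge0$, let $Z(s,r)$ be its state at time $T+h$ under $\tilde u=r\chi_s$. This function is continuous, and $Z(s,0)=Z_0$ does not depend on $s$. By Lemma 2(a), $Z(s,r)\ne Z_0$ for $r>0$. By connectedness, $Z-Z_0$ has constant sign for $r>0$, say positive.

Let $Z_1=\min_sZ(s,1)>Z_0$. For each $s\in[0,T[$ choose $r(s)\in\,]0,1]$ with $Z(s,r(s))=Z_1$, and extend $r$ periodically. Lemma 2(a) gives
$$r(s)\phi_h(t-s)\le Q\,r(s')\phi_h(t-s')\qquad\text{for all }s,s',t .$$
With $s'=t=s+\hat\Delta$, this becomes
$$r(s+\hat\Delta)\ge\frac{\phi_h(\hat\Delta)}{Q\,\phi_h(0)}\,r(s).$$
Since $0<r\le1$, iteration forces $Q\ge\phi_h(\hat\Delta)/\phi_h(0)$. Letting $h\to0$ gives $Q\ge\kappa$.

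(ii) Apply Lemma 2(b) with $s_j=(j-1)T/(n+1)$. After scaling and a possible change of sign, $\xi_j=\|\xi\|_\infty=1$ for some $j$. Evaluating at $s_j+\hat\Delta$ gives
$$\phi_h(\hat\Delta)\le Q\sum_{i=1}^n\phi_h\Big(\hat\Delta+\frac{iT}{n+1}\Big).$$
Let $h\to0$, and use $\phi(\hat\Delta+r)=\kappa\exp(-\min\{\beta r,\alpha(T-r)\})$ for $0\le r\le T$. This yields the lower bound.

For the upper bound, divide $[0,T[$ into $n$ equal intervals $J_i$, and set
$$\dot z_i=-cz_i+\mathbf 1_{J_i+T\mathbb Z}(t)\,u,\qquad B=\sum_iz_i\sup_{s\in J_i}\phi(t-s).$$
The function $\ln\phi$ has Lipschitz constant $\max\{\alpha,\beta\}$, so this estimator has ratio $\exp(\max\{\alpha,\beta\}T/n)$. ∎

The next lemma uses the corner of $\phi$ at $0$ to separate neighbouring pulses.

**Lemma 3.** *Let $\mu=1$, $\ell=\rho/\Lambda$, $h=\ell/(2N)$, and $s_j=2(j-1)h$ for $j=1,\dots,N$. If $\xi\ne0$ and $\xi^+,\xi^-$ are $Q$-close, then*
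$$Q-1\ge\frac{\rho}{48N}\,\frac{\|\xi\|_\infty}{\|\xi\|_1}.$$

*Proof.* We have $\phi(t)=e^{\alpha t}$ on $[0,\ell]$ and $\phi(t)=e^{-\beta t}$ on $[-\ell,0]$. In particular $\phi\le e$ on $[-\ell,\ell]$. The operator
$$Lf(t)=f(t+h)-(e^{\alpha h}+e^{-\beta h})f(t)+e^{(\alpha-\beta)h}f(t-h)$$
annihilates both exponentials. Hence $L\phi(t)=0$ for $h\le|t|\le\ell-h$. Since $\Lambda h\le1/2$, we also have
$$L\phi(r-h)=e^{\alpha r}-e^{-\beta r}\ge e^{-1/2}\Lambda r,\qquad0\le r\le h .$$
Averaging gives $L\phi_h(s_i-s_j)=0$ for $i\ne j$, and $L\phi_h(0)\ge e^{-1/2}\rho/(4N)$. So $f=\sum_j\xi_j\phi_h(\cdot-s_j)$ satisfies
$$|Lf(s_i)|\ge e^{-1/2}\frac{\rho}{4N}|\xi_i| .$$

Write $f=f_+-f_-$, where $f_\pm$ corresponds to $\xi^\pm$. At the points $s_i$ and $s_i\pm h$, only values of $\phi$ on $[-\ell,\ell]$ are involved. At these points, $Q$-closeness gives
$$|f|\le(Q-1)\min\{f_+,f_-\}\le\tfrac e2(Q-1)\|\xi\|_1 .$$
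The absolute values of the coefficients of $L$ sum to $(1+e^{\alpha h})(1+e^{-\beta h})\le2(1+e^{1/2})$. The claim follows because $4e^{3/2}(1+e^{1/2})<48$. ∎

***Proof of Theorem 2.*** *Lower bound.* Take the pulses of Lemma 3 with $N=2n$. Let $Z(\xi)=z(\ell)$ be the state produced by $\xi\ge0$.

For a linear estimator, $Z$ is the restriction of a linear map $Z':\mathbb R^N\to\mathbb R^n$. By Lemma 2(a), $\xi^+$ and $\xi^-$ are $Q$-close for every $\xi\in\ker Z'$.

For a smooth estimator, the variational equation gives a linear map $Z'$ with $Z(r\xi)=Z(0)+rZ'\xi+o(r)$ as $r\downarrow0$, for each $\xi\ge0$. If $\xi\in\ker Z'$, the inputs $r\xi^+$ and $r\xi^-$ produce states that differ by $o(r)$ at each fixed time $t\ge\ell$. Their estimates also differ by $o(r)$. Divide the ratio inequalities by $r$ and let $r\to0$. Again $\xi^+$ and $\xi^-$ are $Q$-close.

The orthogonal projector $\Pi$ onto $\ker Z'$ has trace at least $n$, so $\Pi_{ii}\ge1/2$ for some $i$. Its $i$-th column $\xi$ satisfies $\xi_i=\|\xi\|^2=\Pi_{ii}$. Therefore
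$$\frac{\|\xi\|_\infty}{\|\xi\|_1}\ge\frac{\|\xi\|}{\sqrt N}\ge\frac1{2\sqrt n},$$
and Lemma 3 gives the lower bound.

*Upper bound.* We use the following result of DeVore and Temlyakov [10]. Let $f$ be a trigonometric polynomial of degree at most $K$, and let $1\le r\le K$. Then there is a linear combination $q$ of at most $r$ harmonics such that
$$\|f-q\|_\infty\le C\,r^{-1/2}\big(1+\ln(K/r)\big)^{1/2}\sum_k|\hat f(k)|, \tag{8}$$
where $C$ is an absolute constant.

Since $\phi'$ has bounded variation, $|\hat\phi(k)|\le C/k^2$ for $k\ne0$. Fix an integer $b\ge1$ and keep all harmonics with $|k|\le b$. For $j\ge1$, the coefficients in the block $2^{j-1}b<|k|\le2^jb$ have absolute sum at most $C2^{-j}/b$. Approximate this block with $r_j=\lfloor2^{-j/2}b\rfloor$ harmonics. The error is at most
$$C\,b^{-3/2}\,2^{-3j/4}\sqrt j .$$
This follows from (8) if $r_j\ge1$, and from the coefficient sum if $r_j=0$.

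Summing over $j$, we obtain $q(t)=\sum_kq_ke^{2\pi\mathrm ikt/T}$ with at most $6b$ terms and $\|\phi-q\|_\infty\le Cb^{-3/2}$. For each of its frequencies use the complex filter
$$\dot z_k=(-c+2\pi\mathrm ik/T)z_k+u,$$
and add the filter (6). Then $\hat B=\operatorname{Re}\sum_kq_kz_k$ satisfies $|\hat B-W|\le Cb^{-3/2}m$. The real order is at most $12b+1$, and (7) gives the claim. Orders $n<13$ are covered by Theorem 1(i) after enlarging $C$. ∎

The remaining constructions are discrete recursions. The next lemma realizes them by switched differential equations, with an error proportional to the accumulated input rather than to the elapsed time. Write $I_j=[jh,(j+1)h[$.

**Lemma 4.** *Let $F_j:\mathbb R^\nu\times\mathbb R\to\mathbb R^\nu$ be globally Lipschitz, homogeneous, and periodic in $j$. Call a sequence with*
$$\zeta_{j+1}=F_j(\zeta_j,a_j)+e_j,\qquad j\ge-1,$$
*a run. Suppose that, for some $K$, every run satisfies*
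$$\sum_{j<J}\|\zeta_{j+1}-\zeta_j\|\le K\Big(\|\zeta_{-1}\|+\sum_{j<J}\big(|a_j|+\|e_j\|\big)\Big)\quad\text{for all }J. \tag{9}$$
*Then for every $\eta>0$ there is an ISS, periodically switched system of order $2\nu+4$, with globally Lipschitz subsystems and containing the filter (6), that has the following property.*

*For $z(0)=0$ and any input, there is a run with $\zeta_{-1}=0$ and $a_j=\int_{I_j}\tilde u$. For $t\in I_J$, linear maps periodic in $J$ extract from $e^{ct}z(t)$ the vector $\zeta_{J-1}$ and a number $a(t)$ such that*
$$\Big|a(t)-\int_{(J-1)h}^t\tilde u\Big|+\sum_{j<J-1}\|e_j\|\le\eta M(t). \tag{10}$$

*Proof.* Use two registers $R_j\in\mathbb R^\nu$, indexed modulo 2, and three scalar buffers $b_j$, indexed modulo 3. On $I_j$ let
$$\dot b_j=\tilde u,\qquad\dot b_{j-1}=0,\qquad\dot b_{j-2}=-\omega b_{j-2},$$
$$\dot R_{j-1}=0,\qquad\dot R_j=\omega\big(F_{j-1}(R_{j-1},b_{j-1})-R_j\big).$$
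The state $z$ consists of these variables multiplied by $e^{-ct}$, together with $m$. By homogeneity, $z$ obeys a periodically switched, globally Lipschitz equation driven by $u$.

Let $\vartheta=e^{-\omega h}\le1/2$. Let $\zeta_j$ and $\hat a_j$ be the values of $R_j$ and $b_j$ at the end of $I_j$, with the initial state supplying the values at negative indices. Then
$$\zeta_{j+1}=(1-\vartheta)F_j(\zeta_j,\hat a_j)+\vartheta\zeta_{j-1}\quad(j\ge-1),$$
while $\hat a_0=a_0+b_0(0)$ and $\hat a_j=a_j+\vartheta\hat a_{j-3}$ for $j\ge1$.

Put $e_j=\zeta_{j+1}-F_j(\zeta_j,a_j)$. With constants independent of $\vartheta$ and $J$,
$$\|e_j\|\le2\vartheta\|\zeta_{j+1}-\zeta_{j-1}\|+C|\hat a_j-a_j|,$$
$$\sum_{-1\le j<J}|\hat a_j-a_j|\le2\vartheta M(Jh)+C\|z(0)\| .$$
By (9), the sum $E=\sum_{j<J}\|e_j\|$ satisfies
$$E\le4\vartheta KE+C\vartheta M(Jh)+C\|z(0)\| .$$
For large $\omega$, the first term on the right can be absorbed.

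If $z(0)=0$, take $a(t)=b_{J-1}(t)+b_J(t)$. Its error is $\vartheta(\hat a_{J-4}+\hat a_{J-3})\le2\vartheta M(t)$. Thus (10) holds for large $\omega$.

For arbitrary $z(0)$, these estimates and (9) bound all registers and buffers by $C(\|z(0)\|+M(t))$. Here we use that the moving register stays on the segment between its old value and its target. Hence
$$\|z(t)\|\le C\Big(e^{-ct}\|z(0)\|+c^{-1}\operatorname*{ess\,sup}_{[0,t]}u\Big),$$
which proves ISS. ∎

***Proof of Theorem 3.*** The lower bound follows from Lemmas 2(b) and 3 with $N=n+1$, since $\|\xi\|_\infty\ge\|\xi\|_1/N$.

For the upper bound, let $b=2^L$ and $h=T/b^2$. We construct an estimator of order $O(b)$ and ratio $1+O(b^{-2})$. This suffices, with small orders again covered by Theorem 1(i).

*Step 1: a multilevel expansion.* Let $\psi_0(s)\in\mathbb R^b$ list the $T$-periodic nodal hat functions of the grid with spacing $T/b$. For $1\le l\le L$, divide the period into $2^{l-1}b$ equal cells. Let $\psi_l(s)$ list the periodic hat functions of height one supported on these cells and peaking at their midpoints. Then $\psi_l\ge0$ and $\|\psi_l\|_1\le1$.

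Successive piecewise linear interpolation of $s\mapsto\phi(t-s)$ gives
$$\phi(t-jh)=\sum_{l=0}^L\langle\theta_l(t),\psi_l(jh)\rangle\qquad(j\in\mathbb Z), \tag{11}$$
with bounded periodic coefficients $\theta_l$.

For $l\ge1$, an entry of $\theta_l(t)$ is the midpoint value on a cell minus the mean of the endpoint values. Its modulus is at most the cell length times the variation of the derivative inside that cell. Therefore
$$\|\theta_l(t)\|_1\le C2^{-l}/b\qquad(1\le l\le L), \tag{12}$$
with $C$ independent of $b$.

*Step 2: sparse counters.* Put $k_l=\lceil2^{-l/2}b\rceil$, so that $\sum_{l=0}^Lk_l=O(b)$. Fix a level and drop the index $l$.

Let $\Sigma$ be the cone of nonnegative vectors, of the dimension of $\psi$, with at most $k$ nonzero entries. For a vector $\xi$, let $\xi^*$ be the $(k+1)$-th largest entry of $\xi^+$, or zero if there is none. Define
$$S(\xi)=(\xi-\xi^*\mathbf 1)^+ .$$
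This map is Lipschitz and homogeneous, takes values in $\Sigma$, and fixes $\Sigma$. For $\xi\ge0$, the discarded vector $r=\xi-S(\xi)$ satisfies
$$r\ge0,\qquad\|r\|_\infty\le\frac{\|r\|_1}{k+1}. \tag{13}$$
At level $0$ we have $r=0$.

Let $A$ be a Vandermonde matrix with $2k$ rows and distinct nodes. Any set of at most $2k$ columns is independent. Hence $A$ has a Lipschitz inverse on $A\Sigma$, say with constant $K_0$. The formula
$$\tilde D_i(\zeta)=\inf_{\xi\in\Sigma}\big(\xi_i+K_0\|\zeta-A\xi\|\big)$$
extends this inverse to a Lipschitz homogeneous map on $\mathbb R^{2k}$. Thus $D=S\circ\tilde D$ takes values in $\Sigma$, and $D(A\xi)=\xi$ for $\xi\in\Sigma$. Set
$$F_j(\zeta,a)=A\,S\big(D(\zeta)+a\psi(jh)\big).$$

The map $F_j(\cdot,0)=AD$ fixes $A\Sigma$. In any run, $\zeta_j$ is within $\|e_{j-1}\|$ of $A\Sigma$ for $j\ge0$. Consequently, with a constant $C_b$ depending on $b$,
$$\|\zeta_{j+1}-\zeta_j\|\le C_b\big(|a_j|+\|e_j\|+\|e_{j-1}\|\big).$$
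For $j=-1$ the same holds with $\|\zeta_{-1}\|$ in place of $\|e_{j-1}\|$. So (9) holds. Apply Lemma 4 to the product of all levels, for which $\nu=2\sum_lk_l=O(b)$.

*Step 3: accuracy.* Let $t\in I_J$ and $M=M(t)$. All sums over $j$ below are over $j<J-1$. At each level, $\xi_j=D(\zeta_j)$ satisfies
$$\xi_{j+1}=\xi_j+a_j\psi(jh)-r_j+e_j',$$
where $r_j$ obeys (13) and $\sum_j\|e'_j\|_1\le C_b\eta M$.

Sum over $j$ and over the coordinates. Since $\xi_{J-1}\ge0$, we obtain $\sum_j\|r_j\|_1\le M+C_b\eta M$. By (13),
$$\Big\|\xi_{J-1}-\sum_ja_j\psi(jh)\Big\|_\infty\le\frac M{k+1}+2C_b\eta M. \tag{14}$$
The first term on the right is absent at level $0$.

Since $\phi$ is Lipschitz and $\phi(0)=1$,
$$\Big|P(t)-\int_{(J-1)h}^t\tilde u-\sum_ja_j\phi(t-jh)\Big|\le ChM .$$
Restore the level index and define
$$e^{ct}\hat B=a(t)+\sum_{l=0}^L\big\langle\theta_l(t),D_l(\zeta^{\,l}_{J-1})\big\rangle .$$
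By homogeneity, $\hat B$ is a Lipschitz function of $z(t)$ that is periodic in $t$. Choose $\eta$ small in terms of $b$. Then (10), (11), (12) and (14) give
$$|e^{ct}\hat B-P(t)|\le CM\Big(b^{-2}+\sum_{l\ge1}\frac{2^{-l}}b\cdot\frac{2^{l/2}}b\Big)\le Cb^{-2}M,$$
with $C$ independent of $b$. Now apply (7). ∎

***Proof of Theorem 4.*** *Lower bound.* Choose $s>0$ that is not a jump time of $g$. For small $h$, put
$$u_1=\mathbf 1_{[s,s+h[},\qquad u_2=\mathbf 1_{[s+h,s+2h[},\qquad t=s+h+\delta .$$
Under either input,
$$z(s+2h)=z(s)+h\,g(s,z(s),0)+h\,g(s,z(s),1)+o(h).$$
The estimator is Lipschitz, so the two estimates at time $t$ differ by $o(h)$.

A signal with the unstable dwell $[s+h,t[$ shows that $W(t)\ge h\mu^2e^{\lambda_u\delta-\lambda_sh}$ under $u_1$. Under $u_2$ we have $W(t)\le h\mu e^{\lambda_u\delta}$, because $]s+h,t]$ contains at most one switch. Letting $h\to0$ gives $Q\ge\mu$.

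*Upper bound, Step 1: rounding the signals.* The *slack* of a stable dwell is its length minus $\check\delta$. The slack of an unstable dwell is $\hat\Delta$ minus its length. A *cycle* runs from the start of one stable dwell to the start of the next.

The weights $G_\sigma$ are multiplicative over adjacent intervals. A cycle with stable slack $d$ and unstable slack $d'$ has weight
$$e^{-\beta d-\alpha d'}\le1. \tag{15}$$

Let $h=T/N$. A *grid signal* is a signal in $\mathcal S$ whose stable dwells start in $h\mathbb Z$ and whose slacks are multiples of $h$. Fix $\eta>0$. We claim that, for large $N$, for every $\sigma\in\mathcal S$ and every $t$ there is a grid signal $\sigma'$ with
$$G_\sigma(s,t)\le(1+\eta)\mu\,G_{\sigma'}(s',t)+\eta\qquad\text{whenever }s,s'\le t,\ |s-s'|\le2h. \tag{16}$$

Number the switches of $\sigma$ backwards, so that $\tau_0>t\ge\tau_1>\tau_2>\cdots$. Let $d_i^S$ and $d_i^U$ be the total stable and unstable slacks on $[\tau_i,\tau_0]$. Suppose $s\in[\tau_i,\tau_{i-1}[$. The interval $]s,t]$ consists of whole cycles and at most two pieces of bounded length. By (15),
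$$G_\sigma(s,t)\le C\exp(-\beta d_i^S-\alpha d_i^U).$$
So (16) holds trivially unless $d_i^S+d_i^U\le C_\eta$, a constant independent of $h$, $\sigma$ and $t$.

Define $\sigma'$ with the same order of stable and unstable dwells, as follows.

- Choose $\tau'_0\in[\tau_0-h^{1/3}-h,\ \tau_0-h^{1/3}]$. Take it in $h\mathbb Z$ if a stable dwell starts at $\tau_0$, and in $\check\delta+h\mathbb Z$ otherwise.
- Before $\tau_0'$, replace each total slack $d\in\{d_i^S,d_i^U\}$ by $h\lfloor(1-\sqrt h)d/h\rfloor$.
- After $\tau_0'$, use zero slacks.

An individual slack $d$ becomes a multiple of $h$ in $[0,(1-\sqrt h)d+h]$, and stays zero if it was zero. Hence $\sigma'$ is a grid signal once $\sqrt h$ is below each nonzero number among $\Delta-\check\delta$ and $\hat\Delta-\delta$.

If $d_i^S+d_i^U\le C_\eta$, the total slacks up to index $i$ change by $O(\sqrt h)$. For small $h$ it follows that
$$0\le\tau_j-\tau_j'\le2h^{1/3}\qquad(j\le i).$$
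The stable and unstable times of $\sigma$ on $[\tau_i,\tau_0]$ differ by $O(\sqrt h)$ from those of $\sigma'$ on $[\tau_i',\tau_0']$. Adjusting the two ends shows that the corresponding times on $]s,t]$ and $]s',t]$ differ by $O(h^{1/3})$.

Finally, each $\tau_j\in\,]s,t]$ gives $\tau_j'\in\,]s',t]$ unless $\tau_j\le s+2h+2h^{1/3}$. For small $h$ this exception occurs at most once, so at most one factor $\mu$ is lost. This proves (16).

For $t\in I_J$, use the cells $I_0,\dots,I_{J-2}$ and $[(J-1)h,t]$, and define
$$Y(t)=\sup_{\sigma\text{ grid}}\ \sum_{\text{cells }I}\Big(\inf_{s\in I}G_\sigma(s,t)\Big)\int_I\tilde u .$$
By (16),
$$Y\le e^{ct}W\le(1+\eta)\mu Y+\eta M. \tag{17}$$

*Step 2: computing $Y$.* Put $a_i=\int_{I_i}\tilde u$. Let $X_j$ be the largest value of $\sum_{i<j}a_i\inf_{I_i}G_\sigma(\cdot,jh)$ over grid signals that start a stable dwell at $jh$. Splitting off the last cycle gives
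$$X_j=\max_\pi\Big\{\theta_\pi X_{j-n_\pi}+\sum_{i=1}^{n_\pi}\theta_{\pi,i}\,a_{j-i}\Big\}. \tag{18}$$
Here $\pi$ ranges over the finitely many pairs of slacks, $n_\pi h\le2\Delta$ is the length of the cycle, and the coefficients are nonnegative constants. By (15), $\theta_\pi\le1$. Zero slacks give $n_\pi=N$ and $\theta_\pi=1$.

Choose a multiple $N'$ of $N$ with $N'h>2\Delta$. Let $\zeta_j$ store $X_i$ for $j-N'<i\le j$ and $a_i$ for $j-N'\le i<j$, in two arrays indexed by $i$ modulo $N'$. Then (18) has the form $\zeta_{j+1}=F_j(\zeta_j,a_j)$, with $F_j$ Lipschitz, homogeneous and periodic.

Split a grid signal at the last start of a stable dwell not later than $(J-1)h$. This expresses $Y(t)$ as a maximum of linear forms in $\zeta_{J-1}$ and $\int_{(J-1)h}^t\tilde u$, with bounded periodic coefficients.

We verify (9). Consider any run up to a fixed index, and let $\Gamma$ be the bracket on the right of (9). Constants may now depend on $N'$. Each entry is stored for $N'$ steps. So the successively written values $\tilde X_j$ satisfy (18) up to errors whose absolute sum is at most $C\sum\|e_j\|$. Since $\theta_\pi\le1$, induction gives $|\tilde X_j|\le C\Gamma$. For a run with $\zeta_{-1}=0$, it also gives
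$$|\tilde X_j-X_j|\le C\sum_{i<j}\|e_i\|. \tag{19}$$

The choice of zero slacks in (18) shows that the negative parts of $\tilde X_j-\tilde X_{j-N}$ sum to at most $C\Gamma$. The signed sum telescopes and is also at most $C\Gamma$. Hence
$$\sum_j|\tilde X_j-\tilde X_{j-N}|\le C\Gamma .$$
Up to the errors, a step only replaces $\tilde X_{j-N'}$ by $\tilde X_j$ and $a_{j-1-N'}$ by $a_{j-1}$. Since $N$ divides $N'$, (9) follows.

Lemma 4, applied with a sufficiently small tolerance, and (19) now give a Lipschitz read-out $e^{-ct}\hat Y$ with $|\hat Y-Y|\le\eta M$. Set
$$B=(1+\eta)\mu\big(e^{-ct}\hat Y+\eta m\big)+\eta m .$$
By (17) and $m\le W$, this estimator has ratio $(1+\eta)(1+2\eta)\mu+\eta$, which is at most $\mu+\varepsilon$ for small $\eta$. ∎

***Proof of Proposition 1.*** The displayed estimate follows from (4), Lemma 1 and $W\le B$.

The linear constructions are ISS because each of their filters decays at rate $c$. The others are ISS by Lemma 4. In every construction, some fixed linear function $m$ of the state satisfies (6); in Theorem 1(ii) it is $\sum_iz_i$. For an arbitrary initial state, $e^{-ct}M(t)=m(t)-e^{-ct}m(0)$. Thus (4) and Lemma 1 give
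$$\underline\alpha(\|x(t)\|)\le\mu^2\kappa\Big(e^{-ct}\big(\overline\alpha(\|x_0\|)+|m(0)|\big)+|m(t)|\Big).$$
Using $\underline\alpha^{-1}(r+r')\le\underline\alpha^{-1}(2r)+\underline\alpha^{-1}(2r')$, we obtain the inequality in Definition 1. ∎
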